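\documentclass[12pt]{amsart}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\es}{\varnothing}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title[A short proof for the Hodge-theoretic Shapley value]
{A Short Proof of the Characterization of the Hodge-Theoretic Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For coalition games with finitely many players, Lim proved that efficiency, linearity, symmetry, an extended null-player axiom and an independency axiom characterize the Hodge-theoretic value of Stern and Tettenhorst, among allocation rules that vanish at the empty coalition. We prove this theorem by one comparison of coefficients in the basis of parity games. The proof uses no induction. It also shows that the characterization holds on each fixed player set when the extended null-player axiom is replaced by the requirement that null players receive zero. Lim's representation of the value through the simple random walk on coalitions then follows from a short martingale computation.
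\end{abstract}

\maketitle

\noindent\emph{Keywords: Cooperative game, Shapley value, Hodge theory, Poisson's equation, Walsh basis, random walk}

\noindent\emph{JEL classification: C71. MSC2020 Classification: 91A12, 05C57, 60J10}

\section{Introduction}

The value of \citet{shapley1953value} is the standard way to divide the worth of the grand coalition in a cooperative game. It is characterized by four axioms, and the reason is easy to see. The unanimity games form a basis, and in each of them the axioms force an equal split among the players who are not null.

\citet{stern2019hodge} extended this value to all coalitions by solving a Poisson equation on the hypercube. \citet{lim2021foundations} proved two theorems about the extension, for games with finitely many players and with all payoffs equal to zero at the empty coalition. His main theorem characterizes it by five axioms. His second theorem expresses it as an expected sum of marginal contributions along a simple random walk. Both results are restated in \citet{lim2022networks}, and \citet{lim2021graphs} extends the second to weighted graphs by reversing paths.

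The proof of uniqueness in \citet{lim2021foundations} is an induction on the number of players. Alternating sums reduce the inductive step to the pure bargaining game, which is handled by a second induction on coalition size. Existence is a separate argument with the gradient and divergence operators of the graph. The random walk formula is obtained by verifying the five axioms once more, through reversals and reflections of paths.

Our aim is to prove the characterization as directly as Shapley's. We replace the unanimity games by the \emph{parity games} $p_T$, in which a coalition is worth $1$ if it contains an odd number of members of $T$, and $0$ otherwise. Expand the payoff of player $i$ in the game $p_T$, viewed as a function of the coalition, in the games $p_U$. The coefficient of $p_U$ vanishes for $i\notin T$ by the null-player axiom, and for $i\notin U$ by the independency axiom. By symmetry the remaining players have equal coefficients, and efficiency gives their sum. This proves uniqueness and produces a formula from which existence and the Poisson equation can be read off. The argument stays within one player set, so it also strengthens the theorem: the part of Lim's null-player axiom that compares different player sets is not needed.

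The tools are classical. Up to an affine change, parity games are the Walsh functions, which are well known to diagonalize the hypercube Laplacian \citep{odonnell2014analysis}. Walsh bases for games are studied by \citet{faigle2016bases}. Our formula is modeled on the equal division of dividends in \citet{harsanyi1963simplified}, and at the grand coalition it becomes the known Fourier formula for the Shapley value; see \citet{fumagalli2026odd} and the references there. An explicit solution of the Poisson equation by Green's functions, in which the independency property is already visible, is given by \citet[Theorem 3.11]{stern2019hodge}. The martingale step is the usual optional stopping argument \citep[Chapter 10]{williams1991probability}. Our contribution is the derivation of uniqueness from the axioms by comparing coefficients, together with the resulting characterization on a fixed player set. We have not seen either elsewhere.

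Section \ref{review} recalls the Shapley value and introduces the parity games. Section \ref{poisson} defines the extension of Stern and Tettenhorst. Sections \ref{axioms} and \ref{walk} state the two theorems, and Section \ref{conclusion} concludes. The proofs are in Section \ref{proofs}.

\section{Review of the Shapley value and the parity basis}\label{review}

For a finite set $N$ of players, the space of \emph{games} is
\[
\cG_N=\{v:2^N\to\R \mid v(\es)=0\}.
\]
Player $i$ is \emph{null} in $v$ if $v(S\cup\{i\})=v(S)$ for all $S\subseteq N\setminus\{i\}$. We write $S^{ij}$ for the image of a coalition $S$ under the transposition of $i$ and $j$, and we put $v^{ij}(S)=v(S^{ij})$.

\begin{theorem}[\citealp{shapley1953value}]\label{shapley}
There is exactly one linear map $\phi:\cG_N\to\R^N$ such that $\sum_i\phi_i(v)=v(N)$ for all $v$, $\phi_i(v)=\phi_j(v)$ whenever $v^{ij}=v$, and $\phi_i(v)=0$ whenever $i$ is null in $v$.
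\end{theorem}

The map $\phi$ is the \emph{Shapley value}. We use Theorem \ref{shapley} only to identify the payoffs at the grand coalition in Theorem \ref{coincide}.

For each nonempty $T\subseteq N$, define the \emph{parity game}
\[
p_T(S)=\begin{cases}1&\text{if $|S\cap T|$ is odd},\\ 0&\text{if $|S\cap T|$ is even}.\end{cases}
\]
These games form a basis of $\cG_N$ (Lemma \ref{basis}), so every game has a unique expansion
\[
v=\sum_T a_T(v)\,p_T .
\]
Throughout, the indices $T$ and $U$ range over the nonempty subsets of $N$.

\section{The extension of Stern and Tettenhorst via Poisson's equation}\label{poisson}

An \emph{allocation rule} on $N$ assigns a payoff $\Phi_i(v,S)\in\R$ to each player $i\in N$, for each game $v\in\cG_N$ and coalition $S\subseteq N$, subject to the initial condition
\[
\Phi_i(v,\es)=0 .
\]
Thus $\Phi_i(v):=\Phi_i(v,\cdot)$ is itself a game. Players outside $S$ may have nonzero payoffs at $S$.

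Let $S\sd i$ be the coalition obtained from $S$ by adding $i$ if $i\notin S$ and removing $i$ if $i\in S$. The coalitions $S\sd j$, $j\in N$, are the neighbors of $S$ in the hypercube graph. The contribution of player $i$ along an edge is
\[
\partial_i v(S,S\sd j)=\begin{cases}v(S\sd i)-v(S)&\text{if } j=i,\\ 0&\text{if } j\ne i.\end{cases}
\]
For a function $f$ on $2^N$, put
\[
L_if(S)=f(S)-f(S\sd i),\qquad L=\sum_{i\in N}L_i ,
\]
so that $L$ is the graph Laplacian. The \emph{Hodge-theoretic value} of \citet{stern2019hodge} is the allocation rule that solves Poisson's equation
\begin{equation}\label{eq:poisson}
L\,\Phi_i(v)=L_iv\qquad(v\in\cG_N,\ i\in N).
\end{equation}
Since $L_iv(S)=\sum_{j}\partial_iv(S\sd j,S)$, this is the equation in \citet{lim2021foundations}, multiplied by $|N|$. Its unique solvability will come out of our proof.

\section{Characterization of the value}\label{axioms}

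Fix a countably infinite universe $\cU$ of players, and suppose that an allocation rule is given on every finite $N\subseteq\cU$. For $v\in\cG_N$, let $v_{-i}\in\cG_{N\setminus\{i\}}$ be the restriction of $v$ to the subsets of $N\setminus\{i\}$. Lim's axioms require the following for all $N$, all $v\in\cG_N$ and all $i,j\in N$.

\medskip
\noindent\textbf{A1} (Efficiency): $\sum_{k\in N}\Phi_k(v)=v$.

\smallskip
\noindent\textbf{A2} (Linearity): The map $\Phi_i:\cG_N\to\cG_N$ is linear.

\smallskip
\noindent\textbf{A3} (Symmetry): $\Phi_i(v^{ij})=\Phi_j(v)^{ij}$.

\smallskip
\noindent\textbf{A4} (Null-player): If $i$ is null in $v$ and $j\ne i$, then
\[
\Phi_j(v,S\cup\{i\})=\Phi_j(v,S)=\Phi_j(v_{-i},S)\quad\text{for all } S\subseteq N\setminus\{i\}.
\]

\noindent\textbf{A5} (Independency): $\Phi_i(v,S)+\Phi_i(v,S\cup\{i\})$ is the same for all $S\subseteq N\setminus\{i\}$.
\medskip

Only A4 involves two player sets. We also consider the direct analogue of Shapley's null-player axiom, which follows from A1 and A4 and involves only one.

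\medskip
\noindent\textbf{A4$'$} (Null players receive zero): If $i$ is null in $v$, then $\Phi_i(v)=0$.
\medskip

Part (a) below is the main theorem of \citet{lim2021foundations}. Our proof gives part (b) along the way.

\begin{theorem}\label{main}
{\rm(a)} Exactly one family of allocation rules, indexed by the finite sets $N\subseteq\cU$, satisfies {\rm A1--A5}. On each $N$ it is the unique allocation rule solving \eqref{eq:poisson}.

{\rm(b)} This rule is given by
\begin{equation}\label{eq:formula}
\Phi_i(v)=\sum_{T\ni i}\frac{a_T(v)}{|T|}\,p_T .
\end{equation}
For each fixed $N$, it is the only allocation rule on $N$ satisfying {\rm A1, A2, A3, A4$'$} and {\rm A5}.
\end{theorem}

In words, each parity game $p_T$ is divided equally among the members of $T$, at every coalition.

\begin{example}[Glove game]
Let $N=\{1,2,3\}$. Let $v(S)=1$ if $1\in S$ and $|S|\ge2$, and $v(S)=0$ otherwise. Omitting braces in subscripts, we have
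\[
v=\tfrac14\bigl(3p_1+p_2+p_3-p_{12}-p_{13}+p_{23}-p_{123}\bigr),
\qquad
\Phi_1(v)=\tfrac34p_1-\tfrac18(p_{12}+p_{13})-\tfrac1{12}p_{123}.
\]
So player $1$ receives $\frac5{12}$ at $\{1\}$, $-\frac14$ at $\{2,3\}$ and $\frac23$ at $N$, in agreement with \citet[Table 1]{stern2019hodge}.
\end{example}

\section{Probabilistic representation of the value via a random walk}\label{walk}

Let $N\neq\es$, and let $J_1,J_2,\dots$ be independent and uniformly distributed on $N$. The simple random walk on coalitions is defined by $X_0=\es$ and $X_t=X_{t-1}\sd J_t$. Put $\tau_S=\min\{t\ge1: X_t=S\}$. The expected contribution of player $i$ up to this time is
\[
\Psi_i(v,S)=\E\sum_{t=1}^{\tau_S}\partial_iv(X_{t-1},X_t).
\]
The following is the second theorem of \citet{lim2021foundations}.

\begin{theorem}\label{coincide}
Let $\Phi$ be the rule of Theorem \ref{main}. For all $v\in\cG_N$, $i\in N$ and $S\subseteq N$, the expectation above exists and $\Psi_i(v,S)=\Phi_i(v,S)$. Moreover, $\Psi_i(v,N)=\phi_i(v)$.
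\end{theorem}

\section{Conclusion}\label{conclusion}

The Hodge-theoretic value stands to the parity games as the Shapley value stands to the unanimity games. In the parity basis, the independency axiom is the mirror image of being a null player. Player $i$ is null in a game when its expansion uses only sets that omit $i$. The axiom says that the expansion of the payoff of $i$ uses only sets that contain $i$. This is why Shapley's equal-split argument extends to all coalitions, and why it needs no comparison between player sets.

\section{Proofs of Theorem \ref{main} and Theorem \ref{coincide}}\label{proofs}

We use one elementary property of parity games:
\begin{equation}\label{eq:flip}
p_T(S\sd i)=\begin{cases}1-p_T(S)&\text{if } i\in T,\\ p_T(S)&\text{if } i\notin T.\end{cases}
\end{equation}

\begin{lemma}\label{basis}
The games $p_T$ form a basis of $\cG_N$. For $v\in\cG_N$ and $i,j\in N$:
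\begin{enumerate}
\item[(i)] player $i$ is null in $v$ if and only if $a_T(v)=0$ for all $T\ni i$;
\item[(ii)] $v(S)+v(S\sd i)$ is independent of $S$ if and only if $a_T(v)=0$ for all $T\not\ni i$;
\item[(iii)] $p_T^{ij}=p_{T^{ij}}$, and hence $a_T(v^{ij})=a_{T^{ij}}(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant $1$ and the Walsh functions $1-2p_T(S)=(-1)^{|S\cap T|}$ are pairwise orthogonal. Indeed, the product of any two of them changes sign under $S\mapsto S\sd k$ for some $k$, and so sums to zero over $S$. Thus $1$ and the $p_T$ are linearly independent, and the $2^{|N|}-1$ games $p_T$ form a basis of $\cG_N$. Writing $a_T=a_T(v)$, we get from \eqref{eq:flip}
\begin{align}
v(S)-v(S\sd i)&=\sum_{T\ni i}a_T\bigl(2p_T(S)-1\bigr),\label{eq:diff}\\
v(S)+v(S\sd i)&=\sum_{T\ni i}a_T+2\sum_{T\not\ni i}a_T\,p_T(S).\notag
\end{align}
By linear independence, these identities give (i) and (ii). Part (iii) holds because $|S^{ij}\cap T|=|S\cap T^{ij}|$.
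\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Uniqueness.} First, A1 and A4 imply A4$'$. If $i$ is null in $v$, then by A4 and by A1 for $v_{-i}$, the payoffs of the other players add up to $v(S\setminus\{i\})=v(S)$ at every $S\subseteq N$. So A1 for $v$ leaves zero to player $i$.

Now let $\Phi$ be an allocation rule on a fixed $N$ that satisfies A1, A2, A3, A4$'$ and A5. Fix $T$ and $U$, and let $c_i=a_U(\Phi_i(p_T))$ for $i\in N$.
\begin{itemize}
\item If $i\notin T$, then $i$ is null in $p_T$, so $c_i=0$ by A4$'$.
\item If $i\notin U$, then $c_i=0$ by A5 and Lemma \ref{basis}(ii).
\item If $i,j\in T\cap U$, then $T^{ij}=T$ and $U^{ij}=U$, so $c_i=c_j$ by A3 and Lemma \ref{basis}(iii).
\item By A1, the sum $\sum_i c_i$ equals $a_U(p_T)$, which is $1$ if $U=T$ and $0$ otherwise.
\end{itemize}
Hence $c_i=1/|T|$ if $U=T$ and $i\in T$, and $c_i=0$ in every other case. That is, $\Phi_i(p_T)=p_T/|T|$ for $i\in T$, and $\Phi_i(p_T)=0$ for $i\notin T$. By A2, this is \eqref{eq:formula}.

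\smallskip
\emph{Existence.} Define $\Phi$ by \eqref{eq:formula} on every $N$. Then $\Phi_i(v)$ is a game, and A1 and A2 are immediate. Lemma \ref{basis}(ii) gives A5. It suffices to check A3 for $v=p_T$, where both sides equal $p_{T^{ij}}/|T|$ if $j\in T$ and vanish otherwise. If $i$ is null in $v$, then by Lemma \ref{basis}(i) only sets $T\not\ni i$ occur in the expansion of $v$, which gives A4$'$. Each such $p_T$ has the same value at $S$ and $S\cup\{i\}$, and restricts to the parity game of $T$ on $N\setminus\{i\}$. So $v_{-i}$ has the same coefficients as $v$, and \eqref{eq:formula} gives A4.

\smallskip
\emph{Poisson's equation.} By \eqref{eq:flip}, $Lp_T=|T|(2p_T-1)$. Together with \eqref{eq:formula} and \eqref{eq:diff}, this yields
\[
L\,\Phi_i(v)=\sum_{T\ni i}a_T(v)(2p_T-1)=L_iv .
\]
The functions $Lp_T$ are linearly independent, so $L$ is injective on $\cG_N$ and no other allocation rule solves \eqref{eq:poisson}.
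\end{proof}

\begin{proof}[Proof of Theorem \ref{coincide}]
Put $f=\Phi_i(v)$ and
\[
\xi_t=f(X_t)-f(X_{t-1})-\partial_iv(X_{t-1},X_t).
\]
Averaging over $J_t$ and using \eqref{eq:poisson}, we find
\[
\E[\xi_t\mid X_0,\dots,X_{t-1}]=\frac1{|N|}\,(L_iv-Lf)(X_{t-1})=0 .
\]
The walk is an irreducible Markov chain on a finite set, so $\E\tau_S<\infty$. Since the summands are uniformly bounded, the expectation defining $\Psi_i(v,S)$ exists and Fubini's theorem applies below. The event $\{\tau_S\ge t\}$ is determined by $X_0,\dots,X_{t-1}$. Therefore
\[
f(S)-f(\es)-\Psi_i(v,S)=\E\sum_{t=1}^{\tau_S}\xi_t=\sum_{t\ge1}\E\bigl[\xi_t\,\mathbf 1_{\{\tau_S\ge t\}}\bigr]=0 .
\]
As $f(\es)=0$, we obtain $\Psi_i(v,S)=\Phi_i(v,S)$. Finally, since $N^{ij}=N$, axioms A1, A2, A3 and A4$'$ show that $v\mapsto(\Phi_i(v,N))_{i\in N}$ satisfies the conditions of Theorem \ref{shapley}. It is therefore the Shapley value.
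\end{proof}

\end{document}
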